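# The Limits of Leaving Out: Distribution-Free Inference for Interactions between Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic interaction metrics such as iLOCO compare models refit with features left out, and their confidence intervals describe those fitted models. We ask what such methods can establish about interactions in the true regression function when features are dependent. First, under unrestricted dependence, no valid test built from data, arbitrarily accurate refits and exact conditional resampling has power against any alternative with a density. Either tool suffices for individual feature importance, so interactions are strictly harder. Second, if two features have maximal correlation at most $\rho$, the detection threshold for $r$ rounds of refitting is exactly a fraction $1/\mathsf T_r(1/\rho)^2$ of their joint importance, where $\mathsf T_r$ is the Chebyshev polynomial. The lower bound covers all adaptive, nonlinear procedures. Third, the obstruction disappears if features are swapped with knockoffs instead of being left out. This gives finite-sample tests and consistent lower confidence bounds for population interactions of every order, with no restriction on main effects or on the strength of dependence.

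## 1 Introduction

Interactions found by machine learning are often read as scientific claims. A geneticist who reports epistasis asserts that the effect of one locus depends on another in the population. Such claims are usually made about dependent features, since loci are linked and exposures occur together. An inferential method must therefore distinguish features that interact from features that have additive effects and carry information about each other.

Little, Zheng and Allen [1] introduced iLOCO, an inclusion–exclusion of leave-one-covariate-out (LOCO) scores [2], and proved that their intervals cover the score of the fitted models. For independent features they also identified the population score with a sum of functional ANOVA variances. This leaves open whether distribution-free inference for population interactions is possible under dependence.

For individual features there are two established routes. One assumes that the learner fits regressions accurately. The other assumes that a feature can be resampled given the rest. We show that both routes fail for interactions, even in combination. We then determine exactly what refitting achieves when dependence is bounded, and give a different route that needs no such bound.

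### 1.1 Related Works

The closest work is by König, Günther and von Luxburg [3]. Building on [4], they measure interaction by the residual from the best additive approximation, and show by example that the predictive scores of all feature subsets do not determine it. Our lower bounds apply to arbitrary adaptive use of the fitted functions themselves. Kuskova, Zaytsev and Coppedge [5] study population identifiability of interaction order for Gaussian features.

Shah and Peters [6] proved that conditional independence cannot be tested from data alone. Their obstacle is removed by accurate regressions [6] or by a conditional sampler [7], whereas ours survives both. Our model of a learner is in the spirit of statistical queries [8] and structure-agnostic estimation [9]. Our upper bound is Chebyshev acceleration of backfitting [10]. Nemirovsky [11] proved optimality of Chebyshev methods for linear equations accessed through matrix–vector products. The additional difficulty here is to construct regression problems in which samples, nonlinear pseudo-responses and the full fitted model give no further help.

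Vansteelandt et al. [12] obtained asymptotic tests of interaction between two exposures with known distribution. Our positive results are finite-sample and cover every order. They draw on the alternating contrast of Liu and Owen [13], knockoffs [7, 14], their use for single-feature importance [15], and the floodgate principle [16]. Diamond [17] also applies knockoffs to interactions, but uses them as negative controls and relies on a fitted step to make scores comparable.

### 1.2 Contributions

Our main contributions are two lower bounds. Theorem 1 separates interaction testing from conditional independence testing. Theorem 2 gives the exact minimax error and detection threshold for every dependence level and number of refitting rounds. Theorem 3 complements them with valid inference from knockoffs. All proofs are in the appendices.

## 2 Interactions under Dependence

### 2.1 Review: iLOCO Metric

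Let $(X,Y)\sim P$ with $X\in\mathbb R^M$, $M\ge2$, and let $f=\mathbb E[Y\mid X]$. Norms are those of $L^2(P)$. Write $E_{-T}=\mathbb E[\,\cdot\mid X_{-T}]$, where $X_{-T}$ omits the features in $T$. With squared error and exact regressions, the iLOCO score of a feature set $S$ is

$$
\mathrm{iLOCO}_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\Delta_T,
\qquad \Delta_T=\|f-E_{-T}f\|^2 .
$$

### 2.2 Interaction Strength

**Definition 1.** Let $\mathcal A_S$ be the closure in $L^2(X)$ of the square-integrable functions of the form $\sum_{j\in S}a_j(X_{-j})$. The *interaction strength* of $S$ is

$$
I_S=\min_{a\in\mathcal A_S}\|f-a\|^2 .
$$

Thus $I_S$ is the accuracy lost when no term of the model may use all features in $S$. For independent features it equals $\mathrm{iLOCO}_S$.

To compare the two in general, let $\rho_{jk}$ be the maximal correlation of $X_j$ and $X_k$ given the other features. It is the supremum of $\langle a,b\rangle$ over unit vectors $a(X_{-j})$ and $b(X_{-k})$ with $E_{-jk}a=E_{-jk}b=0$. Define

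$$
\mathcal K=\mathrm{Id}-E_{-j}-E_{-k}+E_{-jk},
\qquad\text{so that}\qquad
\mathrm{iLOCO}_{jk}=\langle f,\mathcal Kf\rangle .
$$

**Proposition 1.** *If $\rho_{jk}\le\rho<1$, then $\mathcal K$ is the identity on $\mathcal A_{jk}^\perp$ and maps $\mathcal A_{jk}$ into itself with norm at most $\rho$. Hence*

$$
|\mathrm{iLOCO}_{jk}-I_{jk}|\le\rho\,(\Delta_{jk}-I_{jk}).
$$

The bound is attained. For two standard normal features with correlation $-\rho$ and $f=X_1+X_2$, there is no interaction, yet $\mathrm{iLOCO}_{12}=\rho\Delta_{12}$. The question is whether a better use of the same tools can remove this bias.

### 2.3 Leave-Out Procedures

**Definition 2.** A *leave-out procedure* chooses a finite budget $N$ and a tolerance $\tau>0$. It then performs at most $N$ of the following operations.

- **Sample.** Draw a new observation from $P$.
- **Refit.** Submit a set $A\subseteq[M]$ and a pseudo-response $h(x,y)$ with $|h|\le1$. The learner returns a function $\hat h(x_A)$ satisfying $\|\hat h-\mathbb E[h\mid X_A]\|\le\tau$.
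- **Resample.** Choose a previously drawn point and a set $A$. Keep its coordinates $X_A$ and redraw the rest from their exact conditional distribution.

Each choice may be randomized and may depend measurably on everything seen so far, including the values of earlier fits at all points. A *learner* is any rule, possibly depending on the history, that obeys the error bound.

Refits with $A=\emptyset$ estimate means. The definition covers iLOCO, backfitting, conditional randomization tests, floodgate, and scores computed from a fitted model, such as H-statistics and Shapley interactions. It treats these methods as model-agnostic: accuracy is all that is known about the learner. It does not provide the density of $X$, or a fit guaranteed to be optimal within $\mathcal A_S$.

## 3 Limits of Leave-Out Inference

### 3.1 Inference under Unrestricted Dependence

Call a distribution *additive* if $\mathbb E[Y\mid X]=\sum_{j=1}^Ma_j(X_j)$. Such a distribution has no interaction of any order.

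**Assumption 1.** $\mathbb E|Y|<\infty$, and $P$ has a density with respect to the product of Lebesgue measure on $\mathbb R^M$ and some probability measure on $\mathbb R$.

This allows both discrete and continuous responses.

**Theorem 1 (No leave-out test has power).** *Let $P$ satisfy Assumption 1. Consider the additive distributions in which $X$ has a Lebesgue density and $Y$ has the same marginal distribution as under $P$. Suppose a leave-out test rejects with probability at most $\alpha$ for each of them and every learner. Then it rejects with probability at most $\alpha$ under $P$ when its refits are exact.*

The conclusion holds for every $N$ and $\tau$, and for each alternative separately. For example, $P$ may have independent features and a noiseless XOR response. For a single feature and a bounded response, in contrast, three refits estimate $\Delta_j$ to within $O(\tau)$, and resampling gives an exact test of conditional independence [7].

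The proof splits the regression function into additive shares and stores one share in the low-order digits of each feature. Any proper subset of the shares is almost uninformative. Leaving out or resampling a feature therefore erases the evidence of additivity.

### 3.2 Inference under Bounded Dependence

We now fix a pair $j,k$ and $0<\rho<1$.

**Assumption 2.** $\rho_{jk}\le\rho$, $\Delta_{jk}\le1$ and $\mathbb EY^4\le12$.

Let $\mathcal P_\rho$ be the class of these distributions. The second condition fixes the scale. The third permits truncation of $Y$, and any larger constant gives the same result.

An *$r$-round procedure* uses samples and refits only. Refits whose set $A$ contains exactly one of $j,k$ are submitted in at most $r$ batches, each chosen before any of its answers is seen. Samples and all other refits may be requested at any time. For example, iLOCO uses one round. Put

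$$
\gamma_r(\rho)=\frac1{\mathsf T_r(1/\rho)^2}
=\frac1{\cosh^2\!\big(r\operatorname{arccosh}(1/\rho)\big)} .
$$

**Theorem 2 (Exact limit of refitting).** *Let $r\ge1$. All guarantees below are required to hold for every learner.*

*(a) With the infimum over all $r$-round procedures, including their budgets and tolerances,*

$$
\inf_{\hat I}\ \sup_{P\in\mathcal P_\rho,\ \mathrm{learner}}\mathbb E|\hat I-I_{jk}|=\tfrac12\gamma_r(\rho).
$$

*(b) Consider testing $I_{jk}=0$ against $I_{jk}\ge c$ within $\mathcal P_\rho$. If $c>\gamma_r(\rho)$, some $r$-round test makes no errors. If $c<\gamma_r(\rho)$, every $r$-round test of level $\alpha$ has worst-case power at most $\alpha$.*

*(c) For procedures with tolerance $\tau>\sqrt{(1-\rho)/(1+\rho)}$, the lower bounds in (a) and (b) hold with $1$ in place of $\gamma_r(\rho)$, for every $r$.*

*All lower bounds remain true if $(X,Y)$ must have a positive density on $[0,1]^M\times\mathbb R$.*

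The optimal procedure estimates

$$
V_r=\frac{\|\mathsf T_r(\mathcal K/\rho)(f-E_{-jk}f)\|^2}{\mathsf T_r(1/\rho)^2},
\qquad\text{which satisfies}\qquad
I_{jk}\le V_r\le I_{jk}+\gamma_r(\rho).
\tag{1}
$$

For one round, $V_1=\|f-E_{-j}f-E_{-k}f+E_{-jk}f\|^2$. This uses the same four fits as iLOCO, with inclusion–exclusion applied to predictions instead of errors. Reporting $V_1-\rho^2/2$ reduces the worst-case error from $\rho$ to the optimal $\rho^2/2$.

Further accuracy requires sequential refitting, which no number of parallel fits can replace. The table gives the detection threshold $\gamma_r(\rho)$.

| $\rho$ | $r=1$ | $r=2$ | $r=5$ |
|---|---|---|---|
| 0.5 | 0.25 | 0.020 | $7.6\times10^{-6}$ |
| 0.8 | 0.64 | 0.22 | 0.0039 |
| 0.99 | 0.98 | 0.92 | 0.63 |

## 4 Distribution-Free Inference via Knockoffs

Leave-out refits produce elements of $\mathcal A_S$, and these bound $I_S$ from above. A lower bound calls for a function orthogonal to all of $\mathcal A_S$. Knockoffs supply such functions exactly.

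### 4.1 Knockoff iLOCO Metric

Fix $S$ with $s=|S|\ge1$.

**Assumption 3.** We can draw a knockoff $\tilde X_S$. That is, $\tilde X_S$ is independent of $Y$ given $X$, and exchanging $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X_S)$ for each $j\in S$.

Let $X^T$ be $X$ with the coordinates in $T$ replaced by their knockoffs, and put

$$
\partial g=\sum_{T\subseteq S}(-1)^{|T|}g(X^T).
$$

Call the knockoff *complete* if every $g\in L^2(X)$ with $\partial g=0$ almost surely belongs to $\mathcal A_S$. Completeness is needed only for power.

**Proposition 2.** *Let $X$ have density $p$ with respect to a product probability measure $\bigotimes_jq_j$. Propose independent values $X_j'\sim q_j$ for $j\in S$. Accept them as $\tilde X_S$ with probability $\min_{T\subseteq S}p(X^T)/p(X)$, computed from the proposals, and otherwise set $\tilde X_S=X_S$. This is a knockoff, and it is complete if $\{p>0\}$ is a product set.*

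This variant of Metropolized sampling [14] uses $2^s$ evaluations of an unnormalized density. For independent features, the coordinates of a separate observation form a complete knockoff, so the marginals need not be known.

**Definition 3.** The *knockoff iLOCO score* of a model $g$ is

$$
Z(g)=\frac12\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}
\Big\{(Y-g(X^T))^2-(Y-g(X))^2\Big\}.
$$

Computing it requires no refitting.

### 4.2 Tests and Confidence Bounds

Suppose we have $N$ i.i.d. observations. We use three constructions.

*Parity test.* For $Y\in[0,1]$, draw $Y^*\sim\mathrm{Bernoulli}(Y)$ and an independent uniform subset $T\subseteq S$. Let $\Omega$ be the pair $(X,\tilde X_S)$ after exchanging the coordinates in $T$, and let $\chi=(-1)^{|T|}$. Compute any statistic of $(\Omega_i,Y_i^*,\chi_i)_{i\le N}$. Recompute it $n$ times with the $\chi_i$ replaced by new fair signs. The $p$-value is the fraction of all $n+1$ values that are at least the observed one.

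*Confidence bound.* For $Y\in[0,1]$, draw two conditionally independent knockoffs per observation, with contrasts $\partial$ and $\partial'$. Fix bounded functions $g_1,g_2,\ldots$, possibly learned from separate data. With $B_m=(1+2^s\|g_m\|_\infty)^2$, set

$$
\hat L=\sup_m\left\{\frac1N\sum_{i=1}^N\big(2Y\partial g_m-\partial g_m\,\partial'g_m\big)_i
-B_m\sqrt{\frac{2\log(2^m/\alpha)}N}\right\}.
$$

*Unbounded responses.* Let $\psi_\lambda$ clip its argument to $[-(2^s-1)\lambda,\lambda]$, and put

$$
Z_\lambda(g)=|\partial g|\,\psi_\lambda\big(Y\operatorname{sign}\partial g\big).
$$

Asymmetric clipping of this kind appears in bounds for sums with given marginals [18].

**Theorem 3 (Validity of knockoff iLOCO).** *Suppose Assumption 3 holds.*

*(a) If $Y$ and $g$ are square integrable, then $\mathbb EZ(g)=2^{-s}\mathbb E[\partial f\,\partial g]$. If $I_S=0$, this vanishes for every $g$. If $I_S>0$ and the knockoff is complete, it is positive for all $g$ in an $L^2$ neighborhood of $f$.*

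*(b) Let $Y\in[0,1]$. If $I_S=0$, then $\chi$ is a fair sign independent of $(\Omega,Y^*)$, and the parity $p$-value is valid for every $N$ and every statistic. For a complete knockoff, this independence is equivalent to $I_S=0$.*

*(c) Let $Y\in[0,1]$. Then $\mathbb P(\hat L\le I_S)\ge1-\alpha$ for every $N$. If the knockoff is complete and $(g_m)$ is dense in $L^2(X)$, then $\hat L\to I_S$ in probability.*

*(d) Let $g$ be bounded. If $Y=\sum_{j\in S}a_j(X_{-j})+\epsilon$ with $\epsilon$ independent of $X$, then $\mathbb EZ_\lambda(g)\le0$, with no moment conditions. For any square-integrable response, $\mathbb EZ_\lambda(g)\to\mathbb EZ(g)$ as $\lambda\to\infty$.*

Part (b) turns interaction testing into a two-sample problem. Its statistic may be trained on all the data. In (c), a countable uniformly dense set of compactly supported continuous functions works for every distribution. In (d), the score is bounded, so Hoeffding's inequality gives a finite-sample test. One knockoff of the whole feature vector serves every set $S$.

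## 5 Discussion

Refitting and conditional resampling support inference for individual features, but they do not suffice for interactions. With a bound on dependence, refitting achieves exactly the accuracy in Theorem 2. With knockoffs, no bound is needed. Together, Theorems 1 and 3 also show that exact, complete knockoffs for two features cannot in general be built from refits and conditional samplers.

Our lower bounds are worst-case results and use distributions with fine-scale structure. They do not exclude inference under smoothness or parametric assumptions, and they do not affect the model-specific coverage theorems of [1]. Theorem 3 assumes exact knockoffs and concerns additivity of the conditional mean. Theorems 1 and 3 cover every interaction order, while the exact analogue of Theorem 2 beyond pairs remains open.

## A Tools for the Lower Bounds

We use two standard facts about total variation. If $\mu,\mu'$ are laws of a pair $(a,b)$, then

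$$
\mathbb E_\mu\,\mathrm{TV}\big(\mu(\cdot\mid a),\mu'(\cdot\mid a)\big)\le2\,\mathrm{TV}(\mu,\mu').
\tag{2}
$$

Indeed, the left side is the distance from $\mu$ to the law with marginal $\mu_a$ and kernel $\mu'(\cdot\mid a)$. That law is within $\mathrm{TV}(\mu,\mu')$ of $\mu'$.

Next, let $(Z_i)$ be adapted to a filtration $(\mathcal F_i)$. The distance between its law and that of a sequence generated by kernels $k_i$ is at most

$$
\sum_i\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Z_i\mid\mathcal F_{i-1}),\,k_i(\cdot\mid Z_{<i})\big).
\tag{3}
$$

This follows by changing one kernel at a time and using convexity.

Both lower bounds hide variables inside the features by adding random keys. Write $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 1 (Masking).** *Let $U_1,\dots,U_M\in\mathbb T^d$ be functions of a random element $\Xi$. Let $C_1,\dots,C_M$ be i.i.d. uniform on $[K]$ and independent of $\Xi$. Independently, let $\kappa=(\kappa_j(c))_{j\le M,c\le K}$ be a table of keys in $\mathbb T^d$. For each $j$, at most $N$ specified entries are fixed, and all other entries are i.i.d. uniform. Put $O_j=U_j+\kappa_j(C_j)$.*

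*For $A\subseteq[M]$ and $|h(\Xi,C,O)|\le1$, let $\bar h$ be the uniform average of $h$ over its arguments $O_j$, $j\notin A$. Then*

$$
\mathbb E\Big[\big(\mathbb E[h-\bar h\mid\kappa,\Xi,C_A]\big)^2\Big]\le\frac{4M(N+1)}K .
$$

*The same bound holds after conditioning on any smaller $\sigma$-field.*

*Proof.* Put $H=h-\bar h$, so $|H|\le2$. Let $C'$ equal $C$ on $A$ and be an independent copy elsewhere. Let $H'$ be $H$ computed with $C'$. The left side equals $\mathbb E[HH']$.

Outside an event of probability at most $M(N+1)/K$, determined by $(C,C')$, every $j\notin A$ has $C_j'\ne C_j$ and a random key $\kappa_j(C_j')$. These keys do not occur in $H$. Integrating over them makes the corresponding arguments of $H'$ uniform, so $H'$ averages to zero. The exceptional event contributes at most four times its probability. The last claim is Jensen's inequality. ∎

## B Inference Theory under Unrestricted Dependence

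*Proof of Theorem 1.*

**Fixing the draws.** The procedure has only finitely many possible sequences of sampling and resampling choices. Generate a draw for each such sequence in advance, and let the procedure inspect those it requests. After increasing $N$, we may therefore assume a fixed scheme of $N$ draws. Each is either new or a resample of a specified earlier draw given a specified set. Every draw has the population distribution as its marginal.

**Discretization.** Partition $\mathbb R^M$ into cubes of side $\delta$. Let $W\in\mathbb Z^M$ index the cube containing $X$, with $W=0$ if $X$ lies outside a large box. Then $W$ takes values in a finite set $\mathcal W$. Obtain $\bar P$ by keeping $(W,Y)$ and redrawing $X$ uniformly in cube $W$.

We can make $\varepsilon_0=\mathrm{TV}(P,\bar P)$ arbitrarily small. Indeed, averaging over cubes is an $L^1$ contraction. It converges to the identity on products $u(x)v(y)$ with $u$ continuous and compactly supported, and these span a dense subspace.

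For any $K$, write

$$
X_j=\delta\Big(W_j+\frac{C_j-1+O_j}K\Big),\qquad C_j\in[K],\quad O_j\in[0,1).
\tag{4}
$$

Under $\bar P$, all $C_j$ and $O_j$ are independent, uniform and independent of $(W,Y)$.

**The additive distributions.** Draw $(W,Y)$ as above. Independently draw $n_1,\dots,n_{M-1}$ i.i.d. uniform on $\{1,\dots,L\}^{\mathcal W}$, and set

$$
n_M=e_W-\sum_{j<M}n_j,
$$

where $e_W$ is the indicator vector of $W$.

For a proper subset $A\subset[M]$, the law of $(W,Y,n_A)$ is within $1/L$ of a law with the same $(W,Y)$ marginal and independent $n_A$. If $M\notin A$, independence is exact. Otherwise some $j<M$ is missing from $A$, and shifting the uniform vector $n_j$ by $e_W$ changes its law by $1/L$. By (2),

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{law}(W,Y\mid W_A,n_A),\ \mathrm{law}(W,Y\mid W_A)\big)\le 2/L .
\tag{5}
$$

For $A=[M]$ the left side is zero, because $Y$ is independent of the shares given $W$.

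Assign disjoint arcs of $\mathbb T$ to the finitely many values of $n_j$, and draw each $U_j$ independently and uniformly from its arc. Draw $C_j$ independently and uniformly from $[K]$. For a key table $\kappa$, put $O_j=U_j+\kappa_j(C_j)$ and define $X$ by (4). Call the resulting distribution $P_\kappa$.

Under $P_\kappa$, the vector $X$ has a density and $Y$ has its original marginal. Also $X_j$ determines $(W_j,C_j,U_j)$, and hence $n_j$. With $m(w)=\mathbb E[Y\mid W=w]$,

$$
\mathbb E[Y\mid X]=m(W)=\sum_{j=1}^M\langle m,n_j\rangle .
$$

Thus every $P_\kappa$ is additive. From now on the keys are i.i.d. uniform, so the average of $P_\kappa$ is $\bar P$.

**The draws are nearly indistinguishable.** Resampling under $P_\kappa$ keeps $(W,C,U)_A$ and redraws the other latent variables. This operation does not involve $\kappa$.

Except with probability at most $MN^2/K$, the newly drawn values of $C_j$ are distinct for each $j$. On that event the newly drawn $O_j$ use distinct keys. They are then i.i.d. uniform and independent of the latent variables, just as under $\bar P$.

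By (3) and (5), the sequence of values $(W,Y)$ is within $2N/L$ of its law under $\bar P$. By (2) and (3), the draws under $\bar P$ and $P$ are within $2N\varepsilon_0$. Averaged over keys, the draws under $P_\kappa$ therefore differ from those under $P$ by at most

$$
MN^2/K+2N/L+2N\varepsilon_0.
\tag{6}
$$

**The regressions of $P$ are accurate under $P_\kappa$.** Run the procedure with draws from $P_\kappa$, answering every refit $(A,h)$ by $\mathbb E_P[h\mid X_A]$. Use fixed versions of the conditional distributions throughout.

Condition on the procedure's randomization, the latent variables of the draws, and the keys used by those draws. Every query is now fixed, and all other keys remain i.i.d. uniform. Consider the four functions

$$
\mathbb E_{P_\kappa}[h\mid X_A],\qquad
\mathbb E_{P_\kappa}[\bar h\mid X_A],\qquad
\mathbb E_{\bar P}[h\mid X_A],\qquad
\mathbb E_P[h\mid X_A].
$$

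We bound the overall expected squared $L^2(P_\kappa)$ distance between consecutive functions.

1. The first is at most $4M(N+1)/K$, by Lemma 1.
2. The middle two functions integrate the same function, bounded by one, against the two conditional laws in (5). Their expected squared distance is at most $8/L$.
3. The last two differ pointwise by at most $2\,\mathrm{TV}(\bar P(\cdot\mid x_A),P(\cdot\mid x_A))$. This bound does not depend on $h$. Since $P_\kappa$ averages to $\bar P$, (2) bounds the expected squared distance by $8\varepsilon_0$.

By Markov's inequality, the probability that some answer violates the tolerance is at most

$$
\frac{3N}{\tau^2}\Big(\frac{4M(N+1)}K+\frac8L+8\varepsilon_0\Big).
\tag{7}
$$

Define a learner for $P_\kappa$ that gives the answer above when it is within tolerance, and the exact regression otherwise. The test rejects with probability at most $\alpha$ for each $\kappa$. Its rejection probability under $P$ with exact refits is therefore at most $\alpha$ plus (6) and (7). Both terms can be made arbitrarily small. ∎

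## C Inference Theory under Bounded Dependence

### C.1 Proof of Proposition 1

If $a(X_{-j})+b(X_{-k})$ is square integrable, clip both summands to $[-n,n]$. Their sum converges pointwise to $a+b$ and is bounded in absolute value by $|a+b|$. Hence $\mathcal A_{jk}$ is the closure of $L^2(X_{-j})+L^2(X_{-k})$, and $\mathcal K$ is the identity on its orthogonal complement. Also $\mathcal K$ vanishes on $L^2(X_{-jk})$.

Let $H_j,H_k$ be the ranges of $E_{-j}-E_{-jk}$ and $E_{-k}-E_{-jk}$. Define $J(a,b)=a+b$ on $H_j\oplus H_k$. The correlation bound gives $1-\rho\le J^*J\le1+\rho$. Thus $J$ has closed range, and $JJ^*$ has spectrum in $[1-\rho,1+\rho]$ on that range. There $\mathcal K=\mathrm{Id}-JJ^*$, which proves the norm bound.

Finally, let $f_\perp$ be the projection of $f$ on $\mathcal A_{jk}^\perp$, and write

$$
f-E_{-jk}f=f_\perp+u,\qquad u\in\mathcal A_{jk},\qquad\|u\|^2=\Delta_{jk}-I_{jk}.
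\tag{8}
$$

Then $\mathrm{iLOCO}_{jk}=I_{jk}+\langle u,\mathcal Ku\rangle$. ∎

### C.2 Upper Bounds in Theorem 2

Write $\gamma=\gamma_r(\rho)$. The polynomial $\mathsf T_r(t/\rho)/\mathsf T_r(1/\rho)$ equals one at $t=1$ and has absolute value at most $\sqrt\gamma$ on $[-\rho,\rho]$. Proposition 1 and (8) give (1).

To estimate $V_r$, clip $Y$ to $[-B,B]$. Rescale each pseudo-response to be bounded by one, and clip each answer to $[-1,1]$ before undoing the scaling. Two refits outside the batches give $\hat u_0$ with

$$
|\hat u_0|\le2B,\qquad
\|\hat u_0-(f-E_{-jk}f)\|\le\sqrt{12}/B+2B\tau .
$$

Each round applies the three conditional expectations in $\mathcal K$ to the current function. This gives

$$
|\hat u_n|\le2B4^n,\qquad
\|\hat u_{n+1}-\mathcal K\hat u_n\|\le6B4^n\tau .
$$

Combine $\hat u_0,\dots,\hat u_r$ using the polynomial's coefficients, and estimate the mean square by a refit with $A=\emptyset$.

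Since $\|\mathcal K\|\le1$, taking $B$ large and then $\tau$ small makes the result $\hat V_r$ uniformly as close to $V_r$ as desired. The estimator $\hat V_r-\gamma/2$ proves the upper bound in (a). Rejecting when $\hat V_r>(c+\gamma)/2$ proves the first claim in (b). ∎

### C.3 Lower Bounds in Theorem 2(a) and (b)

Take $M=2$. For larger $M$, append independent uniform features, include them in $\Xi$ when applying Lemma 1, and integrate out those omitted by a refit. Fix a procedure, and draw all its samples at the start.

**Two measures with equal moments.** Let $t_l=\rho\cos(l\pi/2r)$ for $0\le l\le2r$. Lagrange interpolation gives, for every polynomial $q$ of degree at most $2r$,

$$
q(1)=\sum_lc_l\,q(t_l),\qquad
c_l=\prod_{l'\ne l}\frac{1-t_{l'}}{t_l-t_{l'}}.
$$

The sign of $c_l$ is $(-1)^l$. Taking $q=1$ and $q(t)=\mathsf T_{2r}(t/\rho)$ shows that

$$
\sum_{l\text{ even}}c_l=\frac{1+\mathsf T_{2r}(1/\rho)}2=\frac1\gamma .
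$$

Consequently

$$
\mu_0=\gamma\sum_{l\text{ even}}c_l\delta_{t_l},
\qquad
\mu_1=\gamma\delta_1+\gamma\sum_{l\text{ odd}}|c_l|\delta_{t_l}
$$

are probability measures with equal moments through degree $2r$.

**Two Gaussian models.** In model $b\in\{0,1\}$, sums below run over the atoms $t\ne1$ of $\mu_b$. Take independent standard normal pairs $(\zeta_{1,t},\zeta_{2,t})$ with correlation $-t$, and an independent standard normal $\xi$. Define

$$
G=\sum_t\sqrt{\frac{\mu_b\{t\}}{2(1-t)}}\,(\zeta_{1,t}+\zeta_{2,t})+\sqrt{\mu_b\{1\}}\,\xi,
$$

$$
U_{i,n}=\sum_t\sqrt{\frac{\mu_b\{t\}(1-t)}2}\,(-t)^{n-1}\zeta_{i,t}.
$$

We call $n$ the *layer*. In model 0, use this formula for $n\le r+1$. In model 1, use it for $n\le r$, and let $U_{1,r+1},U_{2,r+1}$ be new independent standard normals.

By the Vandermonde determinant, $U_i=(U_{i,n})_{n\le r+1}$ is an invertible linear function of $\zeta_i$, together with the extra normal in model 1. Thus $(U_1,U_2)$ is nondegenerate.

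In both models $G\sim N(0,1)$. Put $\nu_d=\int\frac{1-t}2(-t)^d\,d\mu_b(t)$. For $n,m\le r$,

$$
\mathbb E[GU_{i,n}]=\nu_{n-1},\qquad
\mathbb E[U_{i,n}U_{i,m}]=\nu_{n+m-2},\qquad
\mathbb E[U_{1,n}U_{2,m}]=\nu_{n+m-1}.
$$

Only moments of degree at most $2r$ occur. We obtain two facts.

- **(F1)** The law of $G$ and the first $r$ layers of $U_1,U_2$ is the same in both models.
- **(F2)** For $0\le n<r$, the conditional law of $(G,U_{2,1},\dots,U_{2,n})$ given $U_1$ is Gaussian with mean $(U_{1,1},\dots,U_{1,n+1})$. Its covariance is the same in both models. The same holds with the features exchanged.

The mean in (F2) follows from $\mathbb E[\zeta_{2,t}\mid\zeta_1]=-t\zeta_{1,t}$. The covariance is that of the residual, which is determined by (F1).

**The observed variables.** Let $Y=G+\epsilon$, with independent $\epsilon\sim N(0,1)$. Given everything defined so far, draw $W_1,W_2\in\mathbb R^D$ as $D$ independent standard normal pairs with correlation $\rho\tanh G$. Each $W_i$ separately is independent of all the earlier variables.

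The empirical correlation of the pairs recovers $G$ as $D\to\infty$. By martingale convergence, $\hat G=\mathbb E[G\mid W_1,W_2]$ converges to $G$ in $L^2$. It is the same function of $(W_1,W_2)$ in both models. Given $\eta>0$, choose $D$ so that

$$
\|G-\hat G\|\le\min(\tau,\eta).
\tag{9}
$$

Let $C_1,C_2$ be independent and uniform on $[K]$. With $\Phi$ the normal distribution function, define

$$
O_{i,n}=\Phi(U_{i,n})+\kappa_{i,n}(C_i)\pmod1,
\qquad X_i=(W_i,C_i,O_i).
$$

To obtain real features, apply a fixed isomorphism from Gaussian measure times the uniform measures on $[K]$ and $\mathbb T^{r+1}$ to Lebesgue measure on $[0,1]$. The resulting law $P_{b,\kappa}$ has a positive density. For fixed keys, $X_i$ carries the same information as $(W_i,C_i,U_i)$.

**These laws belong to $\mathcal P_\rho$.** We have $\mathbb EY^4=12$ and $\Delta_{12}=\mathrm{Var}\,\mathbb E[G\mid X]\le1$.

For independent standard normal pairs whose correlations have absolute value at most $\rho$, the maximal correlation between the two vectors is at most $\rho$. This is Gebelein's inequality: conditional expectation multiplies each nonconstant Hermite product by a product of those correlations. It applies to $(U_1,U_2)$. It also applies to $((W_1,C_1),(W_2,C_2))$ conditionally on $\mathcal F=\sigma(G,U_1,U_2)$.

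For centered $a_i(X_i)$, the function $\bar a_i=\mathbb E[a_i\mid\mathcal F]$ depends only on $U_i$. Therefore

$$
|\mathbb E[a_1a_2]|
\le\rho\|\bar a_1\|\|\bar a_2\|+\rho\|a_1-\bar a_1\|\|a_2-\bar a_2\|
\le\rho\|a_1\|\|a_2\| .
$$

In model 0, $f=G$ is additive, so $I_{12}=0$. In model 1, $f$ is an additive function plus $\sqrt\gamma\,\mathbb E[\xi\mid X]$. The latter term is orthogonal to $\mathcal A_{12}$, because $\xi$ is independent of each $X_i$. Hence, in model 1,

$$
I_{12}=\gamma-\|G-f\|^2\ge\gamma-\eta^2 .
\tag{10}
$$

**A learner that reveals one layer per round.** Take all keys i.i.d. uniform. After $n$ batches, call the key layers $1,\dots,n$ *open*. We define ideal answers using only the query and the open keys, by rules that do not depend on $b$.

*Refit on both features.* Return $\int h(x,\hat G+e)\varphi(e)\,de$, where $\varphi$ is the normal density. The map $g\mapsto\int h(x,g+e)\varphi(e)\,de$ is $1$-Lipschitz, since $\int|\varphi'|<1$. By (9), the answer is within tolerance.

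*Refit on neither feature.* Let $\bar h$ be $h$ averaged uniformly over all unopened layers of $O_1,O_2$. Return $\mathbb E_{P_{b,\kappa}}\bar h$. It depends only on open keys, and by (F1) it does not depend on $b$.

*Refit on $X_1$ in batch $n+1$.* Let $\bar h$ be $h$ averaged uniformly over the layers of $O_2$ beyond $n$. Return $\mathbb E_{P_{b,\kappa}}[\bar h\mid X_1]$. To compute it, recover $U_{1,1},\dots,U_{1,n+1}$ from $x_1$ and integrate over the conditional law in (F2). Then integrate over $W_2$ given $(W_1,G)$, over $Y$ given $G$, and over $C_2$. This uses only key layers up to $n+1$ and is the same rule in both models. Refits on $X_2$ are symmetric. Open layer $n+1$ when the batch is answered.

Consider the run with these ideal answers. At any query, condition on the procedure's randomization, the open layers, the samples' latent variables, and the keys used by the samples. The query is fixed, because a whole batch is submitted before its layer is opened. All remaining keys are i.i.d. uniform.

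Apply Lemma 1 to the unopened layers. Each answer of the second or third type has expected squared error at most $8(N+1)/K$. Thus all answers are within tolerance except with probability at most $8N(N+1)/(K\tau^2)$. Replacing any inaccurate answer by the exact regression defines a legitimate learner.

**Conclusion.** In the ideal run, the output is the same function, in both models, of the randomization, the samples and the first $r$ key layers.

Except with probability at most $N^2/K$, no value of $C_1$ repeats among the samples, and neither does any value of $C_2$. The samples' last-layer coordinates are then i.i.d. uniform and independent of the other inputs to that function. By (F1), those other inputs have the same law in both models. Averaged over keys, the actual output laws therefore have total variation distance at most

$$
N^2/K+16N(N+1)/(K\tau^2),
$$

which is below $\eta$ for large $K$.

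By (10), the two average absolute errors of any estimator sum to at least $(\gamma-\eta^2)(1-\eta)$. Likewise, a level-$\alpha$ test has power at most $\alpha+\eta$ for some $P_{1,\kappa}$ and its learner. Letting $\eta\to0$ proves both lower bounds. ∎

### C.4 Proof of Theorem 2(c)

Use the same construction with $\mu_0=\delta_\rho$, $\mu_1=\delta_1$ and a single layer, which is never opened. In model 1 this layer consists of the extra independent normals. Now (10) holds with $\gamma=1$.

Answer refits on both features or neither feature as before. For a refit on $X_1$, average $h$ over $O_2$ and put

$$
H(x_1,g)=\mathbb E[\bar h\mid X_1=x_1,G=g].
$$

This has a common version in both models, uses no keys, and satisfies $|H|\le1$. Return $\int H(x_1,g)\varphi(g)\,dg$. Treat $X_2$ symmetrically.

In model 1, this answer equals $\mathbb E[\bar h\mid X_1]$. In model 0, the conditional law of $G$ given $X_1$ is $N(v\zeta_1,1-v^2)$, where $v^2=(1-\rho)/2$. By Cauchy–Schwarz, the squared $L^2$ distance from the answer to $\mathbb E[\bar h\mid X_1]$ is at most

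$$
\mathbb E\,\chi^2\big(N(v\zeta_1,1-v^2)\,\|\,N(0,1)\big)
=\frac{v^2}{1-v^2}=\frac{1-\rho}{1+\rho}<\tau^2 .
$$

By Lemma 1, the remaining error tends to zero in mean square as $K\to\infty$. Since no answer uses keys, the preceding conclusion holds for any number of rounds. ∎

## D Inference Theory for Knockoff iLOCO

*Proof of Proposition 2.* The accepted part of the law of $(X,\tilde X_S)$ has density $\min_Tp(x^T)$ with respect to the product reference measure. This density is invariant under every exchange. The rejected part has $\tilde X_S=X_S$ and is also invariant.

If $\{p>0\}$ is a product set, the accepted density is positive whenever all coordinates of $x$ and $x_S'$ lie in the corresponding factors. Suppose $\partial g=0$ almost surely. Fubini's theorem gives a fixed $x_S'$ such that

$$
g(x)=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}g(x^T)
$$

for almost every $x$ with $p(x)>0$. Each term omits a coordinate in $S$, so $g\in\mathcal A_S$. ∎

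*Proof of Theorem 3.* Each $X^T$ has the law of $X$, so $\|\partial g\|\le2^s\|g\|$. If $g$ omits a feature $j\in S$, the terms indexed by $T$ and $T\cup\{j\}$ cancel. By linearity and continuity, $\partial$ vanishes on $\mathcal A_S$.

Exchanging the coordinates in $T$ multiplies $\partial g$ by $(-1)^{|T|}$. Averaging over all exchanges gives

$$
\mathbb E[u(X)\,\partial g]=2^{-s}\,\mathbb E[\partial u\,\partial g]
\qquad\text{for }u,g\in L^2(X).
\tag{11}
$$

**Proof of (a).** Expanding the squares gives $Z(g)=Y\partial g-\frac12\partial(g^2)$. The last term has mean zero. Conditional independence gives $\mathbb E[Y\partial g]=\mathbb E[f\partial g]$, and (11) proves the identity. If $I_S=0$, then $\partial f=0$. If $I_S>0$ and the knockoff is complete, the mean is positive at $g=f$ and is continuous in $g$.

**Proof of (b).** By exchangeability, $\Omega$ is independent of $T$. Exchanging $T$ again recovers $X$, which we write as $\Omega^T$. Thus $\mathbb P(Y^*=1\mid\Omega,T)=f(\Omega^T)$, and

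$$
\mathbb E[\chi\mid\Omega]=0,\qquad
\mathbb E[\chi Y^*\mid\Omega]=2^{-s}\,\partial f(\Omega).
$$

Since $Y^*$ is binary, $\chi$ is a fair sign independent of $(\Omega,Y^*)$ exactly when $\partial f=0$ almost surely. In that case the observed and simulated sign vectors are i.i.d. given $(\Omega_i,Y_i^*)_{i\le N}$. The $n+1$ statistics are exchangeable, so the $p$-value is valid.

**Proof of (c).** Define $\mathcal Lg=\mathbb E[\partial g\mid X]$. By (11), $\mathcal L$ is bounded and self-adjoint, and its kernel is $\{g:\partial g=0\}$. Its range is therefore contained in $\mathcal A_S^\perp$, and is dense there if the knockoff is complete.

Let $f_\perp$ be the projection of $f$ on $\mathcal A_S^\perp$. Conditional independence of the two knockoffs gives

$$
\mathbb E[2Y\partial g-\partial g\,\partial'g]
=2\langle f,\mathcal Lg\rangle-\|\mathcal Lg\|^2
=I_S-\|\mathcal Lg-f_\perp\|^2 .
\tag{12}
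$$

For $g_m$, the variable on the left has absolute value at most $B_m$. Hoeffding's inequality and a union bound show that, for $\eta\ge0$,

$$
\mathbb P(\hat L>I_S+\eta)\le\sum_m\alpha2^{-m}\exp\!\big(-N\eta^2/(2B_m^2)\big).
$$

Taking $\eta=0$ proves coverage. For $\eta>0$, the sum tends to zero by dominated convergence. Under completeness and density, some $g_m$ makes (12) arbitrarily close to $I_S$. The law of large numbers then gives $\liminf\hat L\ge I_S$ almost surely.

**Proof of (d).** If $2^s$ numbers sum to zero, their images under $\psi_\lambda$ have a nonpositive sum. Indeed, if one is below $-(2^s-1)\lambda$, its clipped value offsets the largest possible sum of the others. If none is, clipping can only decrease them.

Write $Y=a(X)+\epsilon$ with $a=\sum_{j\in S}a_j(X_{-j})$. The noise is independent of $(X,\tilde X_S)$, so averaging over exchanges gives

$$
\mathbb EZ_\lambda(g)=2^{-s}\,\mathbb E\Big[|\partial g|\sum_{T\subseteq S}
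\psi_\lambda\big((-1)^{|T|}\operatorname{sign}(\partial g)\,(a(X^T)+\epsilon)\big)\Big].
$$

The arguments of $\psi_\lambda$ sum to zero, because $\partial a=0$ and the noise cancels. Hence the expectation is nonpositive.

Finally, $Z_\lambda(g)\to Y\partial g$ pointwise and $|Z_\lambda(g)|\le|Y\partial g|$. Dominated convergence proves the last claim. ∎
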